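\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\muCD}{\mu_{\rm CD}}

\title{One Bloc but Not Two: Asymptotic Power Limits for the Error Guarantee of the Cluster Depth Tests in Stationary Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster depth tests of Frossard and Renaud aim at point-wise control of the family-wise error rate (FWER) in the clusters that contain at most one bloc of true effects. For every $k$, we find the largest asymptotic power of any procedure that gives this guarantee for clusters with at most $k$ blocs. We assume stationary Gaussian noise with a known, short-range autocorrelation and a positive spectral density, and a fixed cluster-forming threshold $\tau$. Power is measured against a square-shaped effect covering $L\ge(\log m)^2$ of $m\to\infty$ time points. For one bloc, the required amplitude is $\tau+\sqrt{2\log\log L}+o(1)$, the same as for cluster-level inference. With their exact null distribution, the cluster depth tests reach this amplitude threshold for interior effects whose length is a power of $m$. For two blocs, the required amplitude jumps to $\sqrt{(\log L)/2}+O(1)$, and the limiting power curve is already that of full strong control. Hence, for effects longer than $(\log m)^{4+\delta}$, no procedure can extend the guarantee to two blocs and keep the power of the cluster depth tests. One algorithm, which knows neither the position nor the amplitude of the effect, attains all the limits.
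\end{abstract}

\section{Introduction}\label{sec:intro}

Cluster-based permutation tests \citep{bullmore,maris} are the usual way to compare M/EEG signals between experimental conditions. They gain power by pooling adjacent time points whose statistics exceed a threshold. In return, their conclusions concern whole clusters and cannot date an effect \citep{sassenhagen}.

\citet{frossard} proposed the cluster depth tests to recover conclusions about single time points. Each statistic is compared with a null distribution that depends on its depth in its cluster, counted once from the head and once from the tail. Their Theorem~1 states an asymptotic control of the FWER for the clusters that contain at most one bloc of true effects. The case left out is that of several effects joined by noise, which they argue is rare. This raises two questions. Could another procedure with the same guarantee be much more powerful? Could the guarantee be extended, if only to two blocs, at a modest cost?

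\subsection{Error Rates Indexed by the Number of Blocs}

A \emph{bloc} is a maximal run of time points under the alternative. We define
\begin{equation}\label{eq:fwerk}
\FWER_k=\Prob\{\text{some rejected time point is null, and its cluster meets at most $k$ blocs}\}.
\end{equation}
These error rates increase with $k$. Controlling $\FWER_0$ is cluster-level inference, since it only forbids rejections in clusters of pure noise. Controlling $\FWER_1$ is our formalization of the guarantee stated by \citet{frossard}. Controlling $\FWER_\infty$ is strong control in the usual sense. One might expect power to decrease gradually with $k$. Table~\ref{tab:summary} shows instead a single jump in the required amplitude, between one and two blocs.

\begin{table}[ht]
\centering
\caption{Summary of the results in the model of Section~\ref{sec:model}, for a square-shaped effect of amplitude $\mu$ and length $L\ge(\log m)^2$, as $m\to\infty$. The quantity $x$ is defined in Equation~\ref{eq:x}.}\label{tab:summary}
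\medskip
\begin{tabular}{lll}
\toprule
Guarantee & Required amplitude & Best fraction of the effect discovered\\
\midrule
$\FWER_0$ & $\tau+\sqrt{2\log\log L}+o(1)$ & $(1+x)e^{-x}$\\
$\FWER_1$ & $\tau+\sqrt{2\log\log L}+o(1)$ & $e^{-2x}$\\
$\FWER_k$, $2\le k\le\infty$ & $\sqrt{(\log L)/2}+O(1)$ & $\Phi(2\mu-\sqrt{2\log L})$\\
\bottomrule
\end{tabular}
\end{table}

Among procedures that localize effects within clusters, the closest to the cluster depth tests is that of \citet{goeman}. They show that every sufficiently large connected supra-threshold set can be declared, simultaneously, to contain an effect. Like \citet{frossard}, they construct a method and do not bound the asymptotic power of all methods.

Optimal power has been studied for the usual error rates. \citet{rosset} and \citet{dubeyA} compute optimal procedures with strong control for a fixed number of exchangeable hypotheses, and \citet{dubeyB} treat hypotheses grouped in small blocks. \citet{abraham} find the sharp multiple testing boundary for sparse signals without adjacency. For testing the full null hypothesis, the detection boundary is due to \citet{ingster} and \citet{donoho}, and \citet{kou} extend it to signals made of many short intervals. In none of these works does the set of errors that count depend on the observed clusters. We know of no published power limit for $\FWER_1$ or $\FWER_2$.

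In this article, we obtain the limit for every $k$. The lower bound turns the model of \citet{kou} upside down: we hide many short null intervals inside one long effect, and use Ingster's second moment method to show that they cannot be detected. We then show that a procedure that is too powerful must reject a point in one of them, in a cluster with few blocs. The matching procedure uses negative statistics to calibrate positive ones, an idea taken from knockoff and masking methods \citep{barber,janson,duan}. It also uses data splitting \citep{cox,rasines}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:hidden} explains the construction informally. Section~\ref{sec:results} states the limits, the algorithm and the comparison with the cluster depth tests. All proofs are in Appendix~\ref{sec:proofs}.

\section{Massively Univariate Tests in the Gaussian Limit}\label{sec:model}

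We study the large-sample form of a signal of $t$ statistics,
\begin{equation}\label{eq:model}
Z_s=\beta_s+\xi_s,\qquad H_{0:s}:\ \beta_s=0,\qquad s\in\{1,\dots,m\}.
\end{equation}
Here $\beta_s$ is the effect in units of its standard error, and the $F$ statistic is $Z_s^2$. The noise $(\xi_s)_{s\in\mathbb Z}$ is a centered stationary Gaussian sequence with variance one. Its autocorrelation $\rho$ is known, does not depend on $m$, and satisfies
\begin{equation}\label{eq:noise}
\sum_{h\in\mathbb Z}|\rho(h)|\log(2+|h|)<\infty,\qquad
f(\omega):=\sum_{h\in\mathbb Z}\rho(h)e^{ih\omega}\ge\lambda>0\quad\text{for all }\omega .
\end{equation}
This covers the independent, exponential and Gaussian autocovariances simulated by \citet{frossard}. We write $\Sigma$ for the covariance matrix of $Z$, $\kappa=\sum_h|\rho(h)|$, and $\sigma^2=f(0)$ for the long-run variance. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

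Fix a threshold $\tau>0$, for instance $1.96$. A time point is a \emph{break} if $|Z_s|\le\tau$, and a \emph{cluster} is a maximal run without a break. Let $C(s)$ be the cluster of $s$. For a break we put $C(s)=\{s\}$, so that its false rejection always counts in Equation~\ref{eq:fwerk}. If $s$ lies in the cluster $[s^-,s^+]$, its \emph{depths} from the head and from the tail are $s-s^-+1$ and $s^+-s+1$. Both depths of a break are zero. A \emph{window} is any interval of time points.

A procedure is any rule, possibly randomized, that returns a set $R$ of rejected time points. Its error rate must be controlled for all $\beta\in\mathbb R^m$. Its power is measured under the law $\Prob_\mu$ of the square-shaped effect $\beta=\mu\one_I$, where $\mu>0$ and $I$ is an interval of length $L$ with
\[
(\log m)^2\le L\le m .
\]
The discovered fraction is $\Pi=|R\cap I|/L$, and its expectation is the average power. All limits are taken as $m\to\infty$, and $\mu$ and $I$ may depend on $m$. These assumptions hold throughout.

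The results are expressed with
\begin{equation}\label{eq:x}
b=\sqrt{2\log L},\qquad p=\Prob(|\mu+\xi_1|\le\tau),\qquad j^*=\frac{\sigma^2\log L}{2\mu^2},\qquad x=p\,j^*.
\end{equation}
Thus $p$ is the probability of a break inside the effect. We call $j^*$ the \emph{critical depth}.

\section{False Discoveries Hidden inside a True Effect}\label{sec:hidden}

This section is informal. Take independent noise, and set the effect to zero at about $L^{1/4}$ random points of $I$, which we call gaps. The statistics at the gaps range from about $-b/2$ to $b/2$. The other statistics of $I$ are typically near $\mu$, and their minimum is near $\mu-b$. If $\mu$ is well below $b/2$, even the lowest gap does not stand out, while the highest gaps look more convincing than a typical true effect. A procedure that rejects most of $I$ will then reject a gap.

The gaps are much farther apart than the breaks. Each cluster therefore meets at most one gap, and so at most two blocs. This is why two blocs cost as much as strong control.

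An error counts in $\FWER_1$ only if the null points extend from the rejected point to an end of its cluster. An error at depth $j$ thus needs a gap of length $j$. A long gap has a standardized contrast close to $\mu\sqrt j/\sigma$, which is below $b/2$ exactly when $j<j^*$. Almost all points within $j^*$ of the ends of a cluster must then be given up. What remains is a fraction close to $(1-p)^{2j^*}\approx e^{-2x}$.

\section{Power Limits within the Clusters}\label{sec:results}

\subsection{A Bound for All Procedures}

Define
\[
\pi_0=(1+x)e^{-x},\qquad \pi_1=e^{-2x},\qquad \pi_k=\Phi(2\mu-b)\quad\text{for }2\le k\le\infty .
\]

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:model}, fix $k\in\{0,1,\dots,\infty\}$ and $\alpha\in(0,1)$. Consider any procedure with $\sup_\beta\FWER_k\le\alpha+o(1)$. It may depend on $\mu$ and $I$. Then, for every $\varepsilon>0$,
\[
\Prob_\mu(\Pi>\pi_k+\varepsilon)\le\alpha+o(1).
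\]
In particular, its average power is at most $\alpha+(1-\alpha)\pi_k+o(1)$.
\end{theorem}

The term $\alpha$ cannot be removed, because a procedure may reject everything with probability $\alpha$. For $k=2$ the proof gives more: the bound holds even if an error counts only when \emph{every} cluster of the dataset meets at most two blocs.

\subsection{An Algorithm that Attains the Bound}

Algorithm~\ref{algo} spends a vanishing share of the information on locating the effect. It then marks the windows whose standardized sum exceeds the mirror image of the lowest sum of the same length. Null windows can produce a high sum only if they are numerous, and in that case they also produce a low one.

\begin{algorithm}[ht]
\KwResult{Rejection sets $R_k$ for $k=0,1,\dots,\infty$.}
\textbf{Split.} Put $\gamma=(\log m)^{-2/3}$. Draw an independent $\tilde\xi\sim N(0,\Sigma)$ and form $U=\sqrt\gamma\,Z+\sqrt{1-\gamma}\,\tilde\xi$ and $V=\sqrt{1-\gamma}\,Z-\sqrt\gamma\,\tilde\xi$.

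\textbf{Locate.} Find the window $J$ that maximizes $|\sum_{s\in J}U_s|/\sqrt{|J|}$. If this sum is negative, replace $V$ by $-V$. Remove $\lceil(\log m)^{-1/7}|J|\rceil$ points from each end of $J$ and call the result $\hat I$. If $|\hat I|<\log m$, mark nothing and reject nothing. Otherwise put $\hat b=(2\log|\hat I|)^{1/2}$.

\textbf{Mark.} \For{each length $1\le j\le\hat b^3$}{
For the windows $W\subset\hat I$ of length $j$, compute $T_W=v_j^{-1/2}\sum_{s\in W}V_s$, where $v_j=\mathrm{Var}(\xi_1+\dots+\xi_j)$.

Put $M_j=\max\{\hat b/4,\ \max_W(-T_W)\}$, and mark $W$ if $T_W>M_j+\hat b^{-1/2}$.
}

\textbf{Reject.} $R_0$ is the union of the clusters that contain a marked window.

$R_1$ consists of the points $s$, in a cluster $[s^-,s^+]$, such that $[s^-,s]$ and $[s,s^+]$ both contain a marked window.

For $k\ge2$, $R_k$ consists of the points $s$ such that $\{s\}$ is marked.
\caption{Inference from mirrored windows.}\label{algo}
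\end{algorithm}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, for every $k\in\{0,1,\dots,\infty\}$, the set $R_k$ of Algorithm~\ref{algo} satisfies $\sup_\beta\FWER_k\to0$, and $\Pi-\pi_k\to0$ in $\Prob_\mu$-probability.
\end{theorem}

Adding a rejection of everything with probability $\alpha-o(1)$ shows that the best average power at level $\alpha$ is exactly $\alpha+(1-\alpha)\pi_k+o(1)$.

\subsection{Comparison with the Cluster Depth Tests}\label{sec:cdt}

We recall the tests. Let $D_d$ be the largest $|Z_s|$ among the points at depth $d$ from the head of a cluster that does not contain the first time point, with $D_d=0$ if there is none. A point at depth $d$ with observed value $z$ has the raw $p$-value $\Prob_0(D_d\ge|z|)$, where $\Prob_0$ is the law under the full null. Within each cluster, these $p$-values are corrected across depths by the step-down min-$p$ method of \citet{troendle}. The same is done from the tail. A point of a cluster is rejected if both corrected $p$-values are at most $\alpha$. We use the exact null distribution, which the permutations estimate. We study only the power of these tests and do not rely on their error control.

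\begin{proposition}\label{prop:cdt}
In the model of Section~\ref{sec:model}, suppose that the distances from $I$ to $1$ and to $m$ tend to infinity. At any fixed level $\alpha\in(0,1)$, the cluster depth tests satisfy, in $\Prob_\mu$-probability, $\Pi\to1$ if $p\log m\to0$, and $\Pi\to0$ if $p\log m\to\infty$.
\end{proposition}

Put $\muCD=\tau+\sqrt{2\log\log m}$ and $\mu_1=\tau+\sqrt{2\log\log L}$.

\begin{corollary}\label{cor}
Under the assumptions of Proposition~\ref{prop:cdt}, fix $\delta>0$.
\begin{enumerate}
\item[(a)] Both $\pi_0$ and $\pi_1$ tend to $1$ if $\mu\ge\mu_1+\delta$, and to $0$ if $\mu\le\mu_1-\delta$. The fraction discovered by the cluster depth tests behaves in the same way around $\muCD$. If $L\ge m^\delta$, then $\muCD-\mu_1\to0$.
\item[(b)] If $x\to x_0\in(0,\infty)$, the cluster depth tests have $\Pi\to0$, whereas $R_1$ has $\Pi\to e^{-2x_0}$.
\item[(c)] If $L\ge(\log m)^{4+\delta}$ and $\mu=\muCD+1$, the cluster depth tests have $\Pi\to1$, whereas every procedure that controls $\FWER_2$ at level $\alpha$ has average power at most $\alpha+o(1)$.
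\item[(d)] If $(\log m)^2\le L\le(\log m)^{4-\delta}$ and $\mu=\muCD-1$, the cluster depth tests have $\Pi\to0$, whereas $R_\infty$ has $\Pi\to1$ with asymptotic strong control.
\end{enumerate}
\end{corollary}

For effects whose length is a power of $m$, this answers both questions of the introduction. The amplitude threshold of the cluster depth tests cannot be lowered by any fixed amount, even by settling for cluster-level inference, although power can be gained inside the transition. Their guarantee cannot be extended by a single bloc without losing that threshold. For effects shorter than $(\log m)^{4-\delta}$, both the threshold and the guarantee can be improved.

\subsection{Separated Effects and Limitations}

\citet{frossard} support the one-bloc condition by noting that physiological effects tend to be well separated. One can take this as an assumption and ask for strong control under it. Let $\cB_g$ be the set of $\beta$ whose maximal runs of null points all have length at least $g$. Let $R^{(g)}$ consist of the points $s$ such that, for some $j\le g$, Algorithm~\ref{algo} marks all $j$ windows of length $j$ that contain $s$. The separation needed turns out to be the critical depth. This statement involves neither clusters nor $\tau$.

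\begin{theorem}\label{thm:gap}
In the model of Section~\ref{sec:model}, fix $\mu>0$ and $\alpha,\varepsilon\in(0,1)$, and let $g=g_m$ be a positive integer.
\begin{enumerate}
\item[(a)] If $g\le(1-\varepsilon)j^*$, every procedure with $\sup_{\beta\in\cB_g}\FWER_\infty\le\alpha+o(1)$ has $\Prob_\mu(\Pi>\varepsilon)\le\alpha+o(1)$.
\item[(b)] If $g\ge(1+\varepsilon)j^*$, then $R^{(g)}$ has $\sup_{\beta\in\cB_g}\FWER_\infty\to0$, and $\Pi\to1$ in $\Prob_\mu$-probability.
\end{enumerate}
\end{theorem}

Our results have several limitations. They concern one channel, a known autocorrelation and power against one square-shaped effect. Since $\rho$ is fixed, a growing $m$ represents a longer recording and not a higher sampling rate. Most importantly, the convergence is slow. For $L=400$ and $\tau=1.96$, we have $\mu_1\approx3.85$ and $b/2\approx1.73$, so the leading terms are not yet in their asymptotic order. The results therefore delimit what can be proved about a procedure for all $m$, and do not predict power in a typical experiment. Likewise, the constants of Algorithm~\ref{algo} are chosen for the proofs and not for data analysis.

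\section{Conclusion}

In stationary short-range Gaussian noise, one bloc is the largest number for which point-wise inference on a long square-shaped effect needs asymptotically no more amplitude than cluster-level inference. With two blocs, the limiting power is that of strong control. The restriction in the theorem of \citet{frossard} is thus needed by any procedure with the power of the cluster depth tests against long effects. Finding a procedure that approaches these limits at realistic sizes, with estimated noise, remains open.

\appendix

\section{Proofs}\label{sec:proofs}

Positive constants $c$ and $C$ do not depend on $m$ and may change from line to line. It suffices to prove each limit along a further subsequence of any given subsequence. We therefore assume that $\mu$, $x$ and $2\mu-b$ converge in the extended real line, and write $x_0=\lim x$ and $z_0=\lim(2\mu-b)$. If $\mu$ is bounded, $p$ is bounded away from zero and $j^*\to\infty$. Hence $x_0<\infty$ implies $\mu\to\infty$ and $p\to0$. If $0<x_0<\infty$, we also have $j^*=x/p\to\infty$. We put $\psi_0(t)=(1+t)e^{-t}$ and $\psi_1(t)=e^{-2t}$, with $\psi_k(\infty)=0$.

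\subsection{Facts about the Noise}

We use three classical results on Gaussian variables.
\begin{itemize}
\item A stationary Gaussian sequence with a continuous, positive spectral density is strongly mixing, and hence ergodic \citep{kolmogorov}.
\item If $\rho(h)\log h\to0$, $\ell\to\infty$ and $\ell\,\bar\Phi(u_\ell)\to t\in(0,\infty)$, then $\Prob(\max_{s\le\ell}\xi_s\le u_\ell)\to e^{-t}$ (\citealp{berman}; \citealp[Theorem~4.3.3]{leadbetter}).
\item If two centered Gaussian vectors have unit variances, and each correlation of the first is at most the corresponding one of the second, the maximum of the first is stochastically larger \citep{slepian}.
\end{itemize}
Let $\Sigma_j$ be the covariance matrix of $j$ consecutive noise values. Its eigenvalues lie in $[\lambda,\kappa]$. Recall that $v_j=\one^\top\Sigma_j\one$, and put
\[
w_j=\one^\top\Sigma_j^{-1}\one=\max_{u\ne0}\frac{(\one^\top u)^2}{u^\top\Sigma_ju}.
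\]

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(a)] $\lambda j\le v_j\le\kappa j$ and $1=w_1\le w_j\le j/\lambda$. As $j\to\infty$, $v_j\sim\sigma^2j$ and $w_j\le(1+o(1))j/\sigma^2$.
\item[(b)] Let $E_s$ be the shift by $s$ of an event $E_0$, which may depend on $m$ and is determined by $\xi_{-\ell},\dots,\xi_\ell$ with $\ell=o(L)$. Then $L^{-1}\sum_{s\in I}\one_{E_s}-\Prob(E_0)\to0$ in probability.
\item[(c)] Let $d^H,d^T$ be the depths of the point $0$ in the signal $(\mu+\xi_s)_{s\in\mathbb Z}$. If $\mu\to\infty$, then $(pd^H,pd^T)$ converges in law to a pair of independent standard exponential variables. In all cases, $p(d^H+d^T)$ is bounded in probability.
\item[(d)] If $\mu\le b/2+O(1)$, then with $\Prob_\mu$-probability tending to one, every $\lceil L^{1/3}\rceil$ consecutive points of $I$ include a break.
\item[(e)] $\Prob(|\xi_s|>\tau\text{ for }s=1,\dots,\ell)\le Ce^{-c\ell}$.
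\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bounds follow from the eigenvalues and from the formula for $w_j$ as a maximum. Also $v_j/j=\sum_h(1-|h|/j)_+\rho(h)\to\sigma^2$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
w_j\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{s=1}^je^{is\omega}\Big|^2\frac{d\omega}{f(\omega)}.
\]
The right side is asymptotic to $j/f(0)$ by Fej\'er's theorem, since $1/f$ is continuous.

(b) For every $h$, the variance of the average is at most $(4\ell+2h+1)/L$ plus the mixing coefficient at lag $h$.

(c) Let $\mu\to\infty$. Then $\bar\Phi(\mu-\tau)\sim p$ and $\bar\Phi(\mu+\tau)=o(p)$. For $t_1,t_2>0$, the event $\{pd^H>t_1,\ pd^T>t_2\}$ says that $\ell\sim(t_1+t_2)/p$ given consecutive points include no break. Up to an event of probability at most $\ell\,\bar\Phi(\mu+\tau)\to0$, this means that $-\xi_s<\mu-\tau$ at all of them. By Berman's theorem its probability tends to $e^{-t_1-t_2}$. If instead $\mu\to\mu_0<\infty$, every point with $|\mu_0+\xi_s|\le\tau/2$ is a break for large $m$. By ergodicity such points exist on both sides of $0$, so the depths are bounded in probability.

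(d) Given $\eta\in(0,1)$, choose $h_0$ with $\sum_{h\ne0}|\rho(hh_0)|\le\eta$. On the lattice $h_0\mathbb Z$, covariance matrices have eigenvalues in $[1-\eta,1+\eta]$. There we can write $\xi=\sqrt{1-\eta}\,G+\zeta$, where $G$ has independent standard normal entries and $\zeta$ is an independent centered Gaussian vector with variances $\eta$. Since $L\bar\Phi(b)\to0$, with probability tending to one $|\zeta_s|\le b\sqrt\eta$ at all lattice points of $I$. Given such a $\zeta$, these points are breaks independently, each with probability at least
\[
c\exp\Big\{-\frac{(\mu+b\sqrt\eta+\tau)^2}{2(1-\eta)}\Big\}\ge L^{-0.3}
\]
for $\eta=10^{-3}$ and large $m$. The conditional probability of failure is at most $L\exp\{-L^{-0.3}(L^{1/3}/h_0-1)\}\to0$.

(e) The density of $n$ lattice values is at most $\{(1+\eta)/(1-\eta)\}^{n/2}$ times that of $n$ independent $N(0,1+\eta)$ variables. All of them exceed $\tau$ in absolute value with probability at most
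\[
\Big\{\sqrt{\tfrac{1+\eta}{1-\eta}}\;2\bar\Phi\big(\tau/\sqrt{1+\eta}\big)\Big\}^n .
\]
The base is less than one for small $\eta$, and we can take $n=\lfloor\ell/h_0\rfloor$.
\end{proof}

By (c), if $\mu\to\infty$ and $p\ell\to t<\infty$, then
\begin{equation}\label{eq:psi}
\Prob(|C(0)|\ge\ell)\to\psi_0(t),\qquad \Prob(\min(d^H,d^T)\ge\ell)\to\psi_1(t).
\end{equation}
If $p\ell\to\infty$, both probabilities tend to zero whatever $\mu$.

\subsection{Hiding Gaps in the Effect}

All our lower bounds follow from the next lemma.

\begin{lemma}\label{lem:gaps}
Fix $y\in\mathbb R$ and $\varepsilon>0$. Let $1\le j\le b^3$ satisfy $\mu\sqrt{w_j}\le b/2+y+o(1)$. Let $\cA$ be a collection of windows of length $j$ in $I$, computed from $Z$ by a possibly randomized rule. There is a random vector $\beta^*$, whose zero set is a union of disjoint windows of length $j$ in $I$, called gaps, with the following property. If $Q$ is the joint law of $\beta^*$, $Z=\beta^*+\xi$ and $\cA$, with $\xi$ independent of $\beta^*$, then
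\[
Q(\text{some gap belongs to $\cA$, and no cluster meets two gaps})\ \ge\ \Prob_\mu\big(|\cA|>(\Phi(2y)+\varepsilon)L\big)-o(1).
\]
\end{lemma}

\begin{proof}
Write $P^*$ for the probability on the right. Fix $y'>y$ and $\delta>0$ such that $u:=2y'+2\delta$ satisfies $\Phi(u)<\Phi(2y)+\varepsilon/4$. Put $a=b/2+y'$.

\emph{Step 1: a nearly independent family of windows.} For windows of length $j$, let $\Gamma(W,W')=\sum_{s\in W,\,s'\in W'}|\rho(s-s')|$. Then $\sum_{W'}\Gamma(W,W')\le\kappa j^2\le\kappa b^6$. Independently of the data, select each window of length $j$ in $I$ independently with probability $q=b^{-9}$. Discard every selected $W$ for which the sum of $\Gamma(W,W')$ over the other selected windows exceeds $\lambda b^{-2}$. Call the remaining family $\cS$.

By Markov's inequality, a selected window is discarded with probability at most $\kappa/(\lambda b)\to0$. Since $qL\to\infty$, Chebyshev's inequality applied conditionally on $\cA$ gives
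\[
|\cS|=qL+o_P(qL),\qquad|\cA\cap\cS|=q|\cA|+o_P(qL).
\]
By averaging, we can therefore fix a realization of $\cS$, of size $n\ge qL/2$, such that
\begin{equation}\label{eq:sample}
\Prob_\mu\big(|\cA\cap\cS|>(\Phi(2y)+\varepsilon/2)n\big)\ge P^*-o(1).
\end{equation}
Note that $\log n=b^2/2+O(\log b)$. The windows of $\cS$ are disjoint, because overlapping windows have $\Gamma\ge1$. Let $A$ be their union. The matrix $\Sigma_{AA}-\bigoplus_{W\in\cS}\Sigma_j$ has absolute row sums at most $\lambda b^{-2}$, and the eigenvalues of $\Sigma_j$ are at least $\lambda$. Hence, for large $m$,
\begin{equation}\label{eq:psd}
\Sigma_{AA}\ \succeq\ (1-b^{-2})\bigoplus_{W\in\cS}\Sigma_j\ \succeq\ \frac{\mu^2}{a^2}\bigoplus_{W\in\cS}\one\one^\top .
\end{equation}
The second inequality uses $\one\one^\top\preceq w_j\Sigma_j$ and $\mu^2w_j/a^2\le1-c/b$.

\emph{Step 2: reduction to independent variables.} For $\theta\in\{0,1\}^\cS$, let $X_W\sim N(a\theta_W,1)$ be independent. Put
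\[
Z_A=\mu\one-\frac\mu a\sum_{W\in\cS}X_W\one_W+\zeta,
\]
where $\zeta$ is an independent centered Gaussian vector whose covariance is the difference of the outer terms of Equation~\ref{eq:psd}. Draw the other coordinates of $Z$ from their conditional law given $Z_A$ under $\Prob_\mu$. Then $Z\sim N(\beta^\theta,\Sigma)$ with
\[
\beta^\theta=\mu\one_I-\mu\,\Sigma_{\cdot A}\Sigma_{AA}^{-1}\sum_{W\in\cS}\theta_W\one_W .
\]
The vector $\beta^\theta$ vanishes on each window with $\theta_W=1$, and these windows are the gaps. The value $\theta=0$ gives $\Prob_\mu$. The rule that produces $(Z,\cA)$ from $X$ does not depend on $\theta$.

\emph{Step 3: the gaps cannot be detected.} Let the $\theta_W$ be independent Bernoulli variables with mean $\nu/n$, where
\[
\nu=\exp\{b^2/8-(y'+\delta)b/2\}=L^{1/4+o(1)},
\]
and let $Q$ be the resulting joint law. The $\chi^2$ divergence of the law of $X$ from its law at $\theta=0$ is
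\[
\{1+(\nu/n)^2(e^{a^2}-1)\}^n-1\le\exp(\nu^2e^{a^2}/n)-1 .
\]
Since $a^2=b^2/4+y'b+O(1)$, we have $\log(\nu^2e^{a^2}/n)=-\delta b+O(\log b)\to-\infty$. The laws of $(X,Z,\cA)$ under $Q$ and at $\theta=0$ are thus at total variation distance $o(1)$.

\emph{Step 4: $\cA$ contains a gap.} Let $E$ be the event that at least $\varepsilon n/4$ windows of $\cA\cap\cS$ have $X_W>u$. At $\theta=0$, the fraction of $\cS$ with $X_W\le u$ tends to $\Phi(u)<\Phi(2y)+\varepsilon/4$. Equation~\ref{eq:sample} and Step~3 give $Q(E)\ge P^*-o(1)$.

Under $Q$, the conditional law of $\theta$ given $(X,Z,\cA)$ is its conditional law given $X$. Its coordinates are independent, with odds $\frac{\nu}{n-\nu}\exp(aX_W-a^2/2)$. When $X_W>u$, these odds exceed $t:=(\nu/n)\exp(au-a^2/2)$, and
\[
\log(nt)=\frac{b^2}8-\frac{(y'+\delta)b}2+(y'+\delta)b-\frac{b^2}8-\frac{y'b}2+O(1)=\frac{\delta b}2+O(1)\to\infty .
\]
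On $E$, the conditional probability that $\cA$ contains no gap is at most $(1+t)^{-\varepsilon n/4}\le(1+\varepsilon nt/4)^{-1}\to0$.

\emph{Step 5: no cluster meets two gaps.} The expected number of pairs of gaps that start within $L^{0.4}$ of each other is at most $nL^{0.4}(\nu/n)^2=L^{-0.1+o(1)}$. Also $\mu\le\mu\sqrt{w_j}\le b/2+O(1)$, so Lemma~\ref{lem:noise}(d) applies. By Step~3 its conclusion holds under $Q$ as well. With $Q$-probability tending to one, there is therefore a break between any two gaps.

Finally, $\beta^\theta$ may have zeros outside the gaps. Replace them by non-zero numbers so small that, for every $\theta$, the law of $Z$ changes by at most $1/m$ in total variation. The result is $\beta^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $Q$ is a mixture over mean vectors, an error counted by $\FWER_k$ has $Q$-probability at most $\alpha+o(1)$.

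\emph{Case $k\ge2$.} There is nothing to prove if $z_0=+\infty$. Otherwise choose a real $y\ge z_0/2$ with $\Phi(2y)\le\Phi(z_0)+\varepsilon/4$. Apply Lemma~\ref{lem:gaps} with $j=1$, with $\varepsilon/4$ in place of $\varepsilon$, and with $\cA$ the rejected points of $I$. On the event in the lemma, a null point is rejected and every cluster meets at most two blocs. Hence $\Prob_\mu(\Pi>\Phi(z_0)+\varepsilon/2)\le\alpha+o(1)$.

\emph{Case $k\in\{0,1\}$.} There is nothing to prove if $x_0=0$. Fix $\delta\in(0,1/2)$ and choose $j$ as follows, using Lemma~\ref{lem:noise}(a).
\begin{itemize}
\item If $0<x_0<\infty$, let $j=\lfloor(1-\delta)j^*\rfloor$. Then $\mu^2w_j\le(1-\delta+o(1))b^2/4$ and $pj\to(1-\delta)x_0$.
\item If $x_0=\infty$, let $j=\lfloor\lambda b^2/(9\max(\mu,1)^2)\rfloor$. Then $\mu^2w_j\le b^2/9$. Moreover $pj\to\infty$, because $p(j+1)\ge cx$ when $\mu\ge1$, and $p\ge c$ when $\mu<1$.
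\end{itemize}
In both cases $j\to\infty$, $j\le b^3$, and Lemma~\ref{lem:gaps} applies with every real $y$.

For $k=0$, put $K(s)=C(s)$. For $k=1$, let $K(s)$ be the segment from $s$ to the nearer end of $C(s)$. Call $s$ \emph{shallow} if $|K(s)|\le(1-\delta)j$. Let $\cA$ consist of the windows of length $j$ in $I$ that contain $K(s)$ for some rejected shallow point $s$.

Suppose that such a window is a gap and that no cluster meets two gaps. Then $s$ is null, and $C(s)$ meets at most $k$ blocs, so the error counts in $\FWER_k$. Lemma~\ref{lem:gaps}, with $y$ sufficiently negative, gives
\[
\Prob_\mu(|\cA|>\delta^2L)\le\alpha+o(1).
\]
A rejected shallow point at distance at least $j$ from the ends of $I$ belongs to at least $j-|K(s)|+1\ge\delta j$ windows of $\cA$. Each window has $j$ points. The number of rejected shallow points in $I$ is therefore at most $|\cA|/\delta+2j$.

By Lemma~\ref{lem:noise}(b) and Equation~\ref{eq:psi}, the fraction of $I$ that is not shallow tends in probability to $\psi_k((1-\delta)^2x_0)$. Thus
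\[
\Prob_\mu\big(\Pi>\psi_k((1-\delta)^2x_0)+2\delta\big)\le\alpha+o(1).
\]
Taking $\delta$ small proves the claim. For every $k$, the bound on the average power follows from $\Pi\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

Before the possible change of sign, $U\sim N(\sqrt\gamma\,\beta,\Sigma)$ and $V\sim N(\sqrt{1-\gamma}\,\beta,\Sigma)$ are independent. Call a window null if all its points are null.

\begin{lemma}\label{lem:valid}
The probability that Algorithm~\ref{algo} marks a null window tends to zero, uniformly in $\beta$.
\end{lemma}

\begin{proof}
Condition on $U$. We may assume that $|\hat I|\ge\log m$, so that $\hat b\ge\sqrt{2\log\log m}\to\infty$. Put $\Delta=\hat b^{-1/2}$. Fix $j\le\hat b^3$ and suppose that $\hat I$ contains $n\ge1$ null windows of length $j$. Their statistics $T_W$ are standard normal. Put $t=\sqrt{2\log n}\le\hat b$ and $t'=\max(t,\hat b/4)$. The probability that one of them exceeds $t'+\Delta/2$ is at most
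\[
\exp\{t^2/2-(t'+\Delta/2)^2/2\}\le\exp(-\hat b^{1/2}/8).
\]
Outside this event, none is marked provided that $M_j\ge t'-\Delta/2$. This is automatic if $t\le\hat b/4$, so let $t>\hat b/4$.

The absolute correlations of one $T_W$ with all those of the same length, itself included, sum to at most $\kappa j^2/v_j\le\kappa\hat b^3/\lambda$. At most $\kappa\hat b^7/\lambda$ of them exceed $\eta=\hat b^{-4}$. A greedy choice gives $n'\ge\lambda n/(\kappa\hat b^7)$ null windows with pairwise correlations at most $\eta$. By Slepian's inequality, $M_j$ is stochastically larger than
\[
\sqrt\eta\,G_0+\sqrt{1-\eta}\,\max_{1\le i\le n'}G_i ,
\]
where the $G_i$ are independent standard normal variables. For large $m$, this is at least $t-\Delta/2$ whenever $G_0\ge-\hat b$ and $\max_{i\ge1}G_i\ge t-\Delta/4$. The usual lower bound on the normal tail gives
\[
n'\,\bar\Phi(t-\Delta/4)\ge c\,\hat b^{-8}e^{t\Delta/4}\ge c\,\hat b^{-8}\exp(\hat b^{1/2}/16).
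\]
Summing over $j$, the conditional probability of marking a null window is at most
\[
\hat b^3\Big[\exp(-\hat b^{1/2}/8)+\exp(-\hat b^2/2)+\exp\{-c\,\hat b^{-8}\exp(\hat b^{1/2}/16)\}\Big]\to0 .\qedhere
\]
\end{proof}

\emph{Error control.} An error of $R_0$ in a cluster with no bloc requires a marked null window. So does any error of $R_k$ for $k\ge2$. If $s$ is null and its cluster meets at most one bloc, one of $[s^-,s]$ and $[s,s^+]$ is entirely null. Thus $s\in R_1$ also requires a marked null window. Lemma~\ref{lem:valid} gives $\sup_\beta\FWER_k\to0$.

Theorem~\ref{thm:lower} now applies with every $\alpha>0$, so $\Pi\le\pi_k+o_P(1)$. It remains to prove the reverse inequality. As $\pi_k\to0$ when $\mu$ is bounded, we may assume that $\mu$ is bounded away from zero.

\emph{Location.} By a union bound, with probability tending to one, the noise in $\sum_{s\in W}U_s/\sqrt{|W|}$ is at most $3\sqrt{\kappa\log m}$ in absolute value for all windows $W$. The mean of this statistic is
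\[
\mu\sqrt{\gamma L}\ \frac{|W\cap I|}{\sqrt{|W|\,L}},\qquad\text{and}\quad\sqrt{\gamma L}\ge(\log m)^{2/3}.
\]
Comparing the maximizer $J$ with $I$ shows that its sum is positive and that $|J\cap I|/\sqrt{|J|L}\ge1-C(\log m)^{-1/6}$. The square of this ratio is at most both $|J\cap I|/|J|$ and $|J\cap I|/L$. The symmetric difference of $J$ and $I$ therefore has at most $CL(\log m)^{-1/6}$ points. After trimming, $\hat I\subset I$ and $|\hat I|=(1-o(1))L$.

\emph{Marked windows.} Take a deterministic $j\le Cb^2$. For $W\subset I$ of length $j$, write $v_j^{-1/2}\sum_{s\in W}V_s=a_j+N_W$, where $N_W$ is standard normal and $a_j=\mu j\sqrt{(1-\gamma)/v_j}$. Since $L\bar\Phi(b)\to0$, with probability tending to one all $N_W$ are at least $-b$, and then $M_j\le\max(b/4,\,b-a_j)$. So, with probability tending to one, every $W\subset\hat I$ of length $j$ with
\begin{equation}\label{eq:marked}
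N_W>t_j:=\max(b/4-a_j,\ b-2a_j)+2b^{-1/2}
\end{equation}
is marked.

\emph{Case $k\ge2$.} Take $j=1$ and assume $z_0>-\infty$. Since $\gamma b\to0$, we have $t_1\to-z_0$, also when $z_0=+\infty$. Lemma~\ref{lem:noise}(b), applied to the noise of $V$, gives $\Pi\ge\Phi(z_0)-o_P(1)$.

\emph{Case $k\in\{0,1\}$.} Assume $x_0<\infty$ and fix $\delta\in(0,1/2)$. If $x_0>0$, take $j=\lceil(1+\delta)j^*\rceil$, so that $a_j^2\sim(1+\delta)b^2/4$. If $x_0=0$, take $j=\lceil\kappa b^2/\mu^2\rceil$, so that $a_j^2\ge(1-\gamma)b^2$ and $pj\le p+Cx$. In both cases $pj\to(1+\delta)x_0$ and $t_j\to-\infty$. By Equation~\ref{eq:marked} and Markov's inequality, only $o_P(L)$ windows of length $j$ in $I$ are unmarked. We ignore the $o(L)$ points within $2j$ of the ends of $I$.

A point $s$ whose two depths are at least $j$ belongs to $R_1$ if $[s-j+1,s]$ and $[s,s+j-1]$ are marked. So $R_1$ misses only $o_P(L)$ such points.

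If $|C(s)|\ge(1+\delta)j$, then $C(s)$ contains at least $\delta j$ windows of length $j$ inside $[s-2j,s+2j]$. They are all unmarked if $s\notin R_0$. Each window is counted in this way by at most $5j$ points, so $R_0$ misses only $o_P(L)$ such points.

By Lemma~\ref{lem:noise}(b) and Equation~\ref{eq:psi}, in both cases $\Pi\ge\psi_k((1+\delta)^2x_0)-o_P(1)$. Letting $\delta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

(a) Take $j=\lfloor(1-\varepsilon)j^*\rfloor\ge g$. As $\mu$ is fixed, $j\to\infty$, $j\le Cb^2$ and $\mu^2w_j\le(1-\varepsilon+o(1))b^2/4$. Lemma~\ref{lem:gaps} applies with every $y$, and $\beta^*\in\cB_g$. Let $\cA$ consist of the windows of length $j$ in $I$ whose first point is rejected. Then $|\cA|\ge L\Pi-j$, and a gap in $\cA$ is a false rejection. Take $y$ with $\Phi(2y)<\varepsilon/4$ and apply the lemma with $\varepsilon/4$.

(b) If $\beta\in\cB_g$, every null point lies in a null window of each length $j\le g$. Lemma~\ref{lem:valid} therefore gives the error control. For the power, take $j=\lceil(1+\varepsilon)j^*\rceil\le g$. Equation~\ref{eq:marked} was derived for any $\mu$ bounded away from zero. Here $a_j^2\sim(1+\varepsilon)b^2/4$, so $t_j\le-cb$. For a point at distance at least $j$ from the ends of $I$, one of its $j$ windows violates Equation~\ref{eq:marked} with probability at most $j\,\bar\Phi(cb)\to0$. Markov's inequality gives $\Pi\to1$. \qed

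\subsection{Proofs of Proposition~\ref{prop:cdt} and Corollary~\ref{cor}}

\begin{proof}[Proof of Proposition~\ref{prop:cdt}]
There are fewer than $m$ depths, so a step-down min-$p$ corrected $p$-value lies between the raw $p$-value and $m$ times the raw $p$-value.

Suppose that $p\log m\to0$, so that $\mu\to\infty$. By Lemma~\ref{lem:noise}(e), with probability tending to one there is a break on each side of $I$. Then no cluster that meets $I$ contains the first or the last time point. By the same lemma, corrected $p$-values at depths $d\ge\ell$ are at most $Cm^2e^{-c\ell}$. This is below $\alpha$ for $\ell=\lceil C'\log m\rceil$ with $C'$ large. Every point of $I$ whose two depths are at least $\ell$ is then rejected. Since $p\ell\to0$, Equation~\ref{eq:psi} and Lemma~\ref{lem:noise}(b) give $\Pi\to1$.

Suppose that $p\log m\to\infty$, so that $\mu=O(\sqrt{\log\log m})$. Put
\[
u=(\log m)^{1/3},\qquad q=2\bar\Phi(\tau/\sqrt\lambda),\qquad \ell=\Big\lfloor\frac{\log m}{2\log(1/q)}\Big\rfloor .
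\]
By Lemma~\ref{lem:noise}(c), all but $o_P(L)$ points of $I$ have $|Z_s|\le u$ and a depth from the head of at most $\ell$. It suffices to prove that $\min_{1\le d\le\ell}\Prob_0(D_d\ge u)\to1$. These points are then breaks or have a raw $p$-value above $\alpha$.

Write $\xi=\sqrt\lambda\,G+\zeta$, where $G$ has independent standard normal entries and $\zeta$ is an independent centered Gaussian vector with variances at most one. Take $\lfloor m/(d+1)\rfloor$ disjoint windows of $d+1$ points. Call one of them successful if its first point is a break, its other points are not, and its last value is at least $u$ in absolute value. One success implies $D_d\ge u$.

By Markov's inequality, with probability at least $1-4\bar\Phi(u)$, at least half of these windows have $|\zeta_s|\le u$ at their first point. The probability $\Prob(|\sqrt\lambda\,G_s+r|>t)$ is smallest at $r=0$. Given $\zeta$, each such window is therefore successful, independently of the others, with probability at least
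\[
c\,e^{-(u+\tau)^2/(2\lambda)}\;q^{d-1}\;\bar\Phi(u/\sqrt\lambda)\ge m^{-1/2-o(1)}.
\]
There are $m^{1-o(1)}$ such windows, and all bounds are uniform in $d\le\ell$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Both $p$ and $x$ decrease with $\mu$, and $\log p=-(\mu-\tau)^2/2+O(\log\mu)$ as $\mu\to\infty$. At $\mu=\mu_1\pm\delta$ this gives $\log x=\mp\delta\sqrt{2\log\log L}+O(\log\mu)\to\mp\infty$. The same calculation applies to $p\log m$ at $\mu=\muCD\pm\delta$. If $L\ge m^\delta$, then $\log\log m-\log\log L$ is bounded, so $\muCD-\mu_1\to0$. This proves (a).

In (b), $\mu\to\infty$ and $p\log m\ge p\log L=2\mu^2x/\sigma^2\to\infty$. In (c) and (d), $2\mu=\sqrt{8\log\log m}+O(1)$, so $2\mu-b$ tends to $-\infty$ in (c) and to $+\infty$ in (d). Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:cdt} give the conclusions.
\end{proof}

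\end{document}
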